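# How the sector ratio limits the decay rate of row diagonally dominant switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switched systems with a constant delay and diagonal nonlinearities in a sector $[\delta,\beta]$, with no monotonicity assumption or prescribed slope bound. The matrices satisfy the row dominance condition proposed by Son and Ngoc, with margin $\varepsilon<1/2$ and diagonal entries at least $-1$. A common dominance vector guarantees exponential stability, but we construct examples whose decay rate falls as a power of $\kappa=\beta/\delta$. Without delay, in dimension $n\ge2$, the worst rate is $\delta\varepsilon\kappa^{-p_0}$ up to explicit factors independent of the sector. The exponent $p_0$ solves a scalar equation and grows like $1/\varepsilon$. Hence the worst rate is exponentially small in $1/\varepsilon$ for every fixed $\kappa>1$, already in the plane. With delay, we determine the exponent for $n\le15$ and bound it on both sides for larger $n$. For $n\ge2$, the same exponents govern the required average dwell time when the dominance vectors of the subsystems may differ by a factor greater than 24.

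## 1. Introduction

Systems in which a matrix acts on a diagonal sector nonlinearity are classical models of control systems and neural networks [2, 3]. Their switched and delayed versions have been analysed mainly by Lyapunov methods, often under *column* dominance conditions [4–8]. Son and Ngoc [1] developed a comparison method that leads to *row* conditions. They applied it to the system

$$\dot x(t)=P_{\sigma(t)}(t)\psi(x(t))+B_{\sigma(t)}(t)\psi(x(t-h)),\qquad t\ge0. \tag{1}$$

In the case of equal sector bounds, [1, Theorem 4] assumes $0<s\psi_i(s)\le\beta s^2$ for $s\neq0$, and

$$\beta\big(\mathcal M(P_k(t))+e^{\alpha h}|B_k(t)|\big)\xi_k\ll-\alpha\xi_k,\qquad \xi_k\gg0. \tag{2}$$

It asserts exponential stability whenever the average dwell time (ADT) exceeds $\ln\gamma/\alpha$, where $\gamma=\max_{k,l,i}\xi_{k,i}/\xi_{l,i}$. We refer throughout to the arXiv version of [1]; the journal version may differ.

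A positive lower sector bound $\delta$ is indispensable for such a statement, as the scalar example in [9, Remark 3] shows. Son and Hong [9] impose this bound, but use a column condition in continuous time. Without delay, their result turns a column margin $\varepsilon$ into the decay rate $\delta\varepsilon$, whatever the value of $\beta$.

The purpose of this paper is to find what the row condition guarantees on a two-sided sector. Exponential stability survives, but the rate and the dwell time suggested by (2) do not. Without delay and for $n\ge2$, the worst rate has the exact order $\delta\varepsilon(\beta/\delta)^{-p_0}$, where

$$(n-1)(1-\varepsilon)^{p_0+1}\frac{p_0^{\,p_0}}{(p_0+1)^{p_0+1}}=\varepsilon .$$

For $n=2$, $\varepsilon=0.01$ and the sector $[1,2]$, column dominance gives the rate $10^{-2}$, whereas row dominance allows a rate below $1.1\cdot10^{-9}$.

Our stability estimates use sums of integrals of powers of the nonlinearities. We take this idea from Aleksandrov, Platonov and their coauthors [4, 5]. The main contribution is a multiscale construction showing that the resulting exponent is attained when there is no delay or $n\le15$. We know of no earlier lower bound of this kind on the decay time.

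Section 2 contains the stability estimate and the construction. Section 3 applies them to systems without delay, and Section 4 to delay systems and ADT switching. Section 5 gives two examples, and Section 6 concludes.

We write $\underline n=\{1,\dots,n\}$, $e_a$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the maximum norm of vectors and functions. Inequalities and absolute values are entrywise, and $x\gg0$ means that all entries are positive. The matrix $\mathcal M(P)$ is obtained from $P$ by taking absolute values off the diagonal. Lebesgue measure is denoted by $\operatorname{meas}$.

## 2. Main results

In (1), $P_k(\cdot)$ and $B_k(\cdot)$, $k\in\underline N$, are continuous $n\times n$ matrix functions. The initial function $\varphi$ is continuous on $[-h,0]$. The signal $\sigma$ is piecewise constant and right-continuous, with a finite number $N_\sigma(0,t)$ of jumps in $(0,t]$.

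As in [1], $\Sigma_{\tau_a,N_0}$ consists of the signals with $N_\sigma(0,t)\le N_0+t/\tau_a$ for all $t>0$. The system is *globally exponentially stable* (GES) over a set of signals if $\|x(t)\|\le Ce^{-\alpha t}\|\varphi\|$, with $C,\alpha>0$ independent of $\varphi$ and of the signal in that set.

Let $0<\delta\le\beta$ and $\kappa=\beta/\delta$. The class $\mathcal S[\delta,\beta]$ consists of the locally Lipschitz maps $\psi(x)=(\psi_i(x_i))_{i\in\underline n}$ with $\delta s^2\le s\psi_i(s)\le\beta s^2$. We fix $\varepsilon\in(0,1/2)$, put $\theta=1-\varepsilon$, and assume the following.

**(A)** There are vectors $\xi_k\gg0$ such that, for all $t\ge0$, $k\in\underline N$ and $i\in\underline n$,

$$\big(\mathcal M(P_k(t))+|B_k(t)|\big)\xi_k\le-\varepsilon\xi_k,\qquad (P_k(t))_{ii}\ge-1 .$$

The second inequality fixes the unit of time. Every finite family of constant matrices satisfying (2) satisfies (A), for some $\varepsilon$, after a change of that unit.

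**Definition 1.** The *guaranteed rate* $\lambda_h$ is the supremum of the numbers $\alpha$ with the following property: whenever (A) holds with a common vector $\xi_k=\xi$ and $\psi\in\mathcal S[\delta,\beta]$, every solution of (1), under every signal, is $O(e^{-\alpha t})$. The rate $\lambda_0$ is defined in the same way for systems with $B_k\equiv0$.

For $p>0$ we always write $q=p+1$. Put

$$\mu(p)=\max_{r\ge0}r^p(\theta-r)=\theta^q\frac{p^p}{q^q},\qquad G_0(p)=(n-1)\mu(p).$$

The maximum is attained at $r=\theta p/q$. Further, let

$$g(p,r)=\frac{G_0(p)+r^p(\theta-r)}{1-r^q},\qquad G_-=G_0+\max_{0\le r\le\theta}g,\qquad G_+=G_0+\sup_{0\le r<1}g .$$

The function $G_-$ is continuous and strictly decreasing, and tends to zero exponentially as $p\to\infty$. It exceeds $\varepsilon$ near $p=0$, since $G_-\ge\mu$ and $\mu(0+)=\theta$. The same holds for $G_0$ when $n\ge2$. We can therefore define

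$$G_0(p_0)=\varepsilon\quad(n\ge2),\qquad G_-(p_-)=\varepsilon,\qquad p_+=\inf\{p>0:G_+(p)<\varepsilon\}.$$

**Lemma 1.** *We have $p_-\le p_+<\infty$, and $p_-=p_+$ if $n\le15$.*

*Proof.* Since $G_-\le G_+$, we have $p_-\le p_+$. For $0\le c<1$, the inequality $g(p,r)\le c$ is equivalent to

$$G_0+\theta r^p-(1-c)r^q\le c. \tag{3}$$

The left side is largest at $r=\theta p/(q(1-c))$, and this point is at most $\theta$ when $c\le1/q$. Hence $G_+=G_-$ whenever $G_--G_0\le1/q$. This holds for all large $p$, so $p_+<\infty$. By continuity, $p_+=p_-$ if $G_--G_0<1/q$ at $p=p_-$.

Suppose instead that $G_--G_0\ge1/q$ at $p=p_-$. Maximizing the left side of (3) with $c=1/q$ gives $qG_0\ge1-\theta^q$. Thus $Q=q\varepsilon$ satisfies $Q\ge2-\theta^q\ge2-e^{-Q}$, which forces $Q>1.84$. Moreover,

$$(q/p)^p\ge e^{1-1/q},\qquad \theta^{-q}\ge e^{Q+Q^2/(2q)}\ge e^{Q+1/q}.$$

The inequality $qG_0\ge1-\theta^q$ now yields

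$$n-1\ge(q/p)^p(\theta^{-q}-1)\ge e(e^Q-1)>14.\qquad\square$$

We first give the stability estimate. It retains the ADT formula of [1], with a different $\alpha$.

**Theorem 1.** *Assume (A), and let $p>0$ satisfy $\Delta:=\varepsilon-G_+(p)>0$. If $B_k\equiv0$, one may instead use $\Delta:=\varepsilon-G_0(p)>0$ and $h=0$. Let $\alpha>0$ satisfy*

$$\frac{n\alpha\kappa^p}{\delta}+e^{q\alpha h}-1\le\frac{\Delta^2}{2}. \tag{4}$$

*Then there is a constant $C$ such that, for all $\psi\in\mathcal S[\delta,\beta]$, all $\sigma$ and all $\varphi$,*

$$\|x(t)\|\le C\gamma^{N_\sigma(0,t)}e^{-\alpha t}\|\varphi\|.$$

*In particular, (1) is GES over $\Sigma_{\tau_a,N_0}$ if $\tau_a>\ln\gamma/\alpha$, and over all signals if $\gamma=1$.*

*Proof.* Consider an interval on which subsystem $k$ is active. Put

$$y_i(t)=\frac{|\psi_i(x_i(t))|}{\xi_{k,i}},\qquad M(t)=\max_iy_i(t),\qquad M_h(t)=M(t-h),\qquad m=\max\{M,M_h\}.$$

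With $a=-(P_k(t))_{ii}\le1$, assumption (A) gives

$$\frac{\dot x_i\operatorname{sign}x_i}{\xi_{k,i}}\le-ay_i+(a-\varepsilon)m\le\theta m-y_i. \tag{5}$$

Define

$$W_k(x)=\sum_i\xi_{k,i}^{-q}\int_0^{x_i}|\psi_i(s)|^p\operatorname{sign}s\,ds .$$

Writing $u=\max_i|x_i|/\xi_{k,i}$, we obtain from the sector condition

$$\delta^pu^q\le qW_k\le n\beta^pu^q\le n\kappa^pM^q/\delta. \tag{6}$$

Suppose that $m>0$. Separating one index with $y_i=M$ and using (5), we get

$$\dot W_k\le\sum_iy_i^p(\theta m-y_i)\le m^qH(M/m),\qquad H(r):=G_0+r^p(\theta-r). \tag{7}$$

Let $c=G_+-G_0$ and $c'=c+\Delta/2<1$. We claim that

$$\dot W_k\le c'M_h^q-(c'+\Delta^2/2)M^q. \tag{8}$$

This is trivial if $m=0$. If $M\ge M_h$, it follows from $H(1)=-(c+\Delta)$. For $r<1$ we have both $H(r)\le c(1-r^q)$ and

$$H(r)=G_0(1-r^q)+\theta r^p(1-r)-(c+\Delta)r^q\le(1-r^q)-\Delta r^q,$$

where we used $G_0+\theta<1$. Averaging these bounds with weights $1-\Delta/2$ and $\Delta/2$ proves (8) when $M<M_h$.

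Now set

$$V_k(t)=W_k(x(t))+c'\int_{t-h}^te^{q\alpha(s-t+h)}M(s)^q\,ds .$$

By (4), (6) and (8), $\dot V_k\le-q\alpha V_k$ while subsystem $k$ is active. Also $V_l(t)\le\gamma^qV_k(t)$ for all $k,l,t$, and $V_k(0)$ is at most a constant multiple of $\|\varphi\|^q$. The estimate follows from (6).

If $B_k\equiv0$, take $m=M$ and $V_k=W_k$. Then (7) gives $\dot W_k\le-\Delta M^q$, and the same argument applies. $\square$

For the examples we use a fixed finite family $\mathcal F$ of time-invariant positive subsystems. A subsystem belongs to $\mathcal F$ if each of its equations has one of the forms

$$\dot x_i=-\psi_i(x_i),\qquad \dot x_i=-\psi_i(x_i)+\theta\psi_j(x_j(t)),\qquad \dot x_i=-\psi_i(x_i)+\theta\psi_j(x_j(t-h)), \tag{9}$$

where $j=i$ is allowed. These subsystems and their convex combinations satisfy (A) with $\xi=\mathbf1$. The following is our main result.

**Theorem 2.** *Suppose that either*

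*(a) $n\ge2$ and $0<p<p_0$, or*

*(b) $n\ge1$, $h>0$ and $0<p<p_-$.*

*There is a constant $C=C(n,\varepsilon,p)$ with the following property. For every sector $[\delta,\beta]$ there exist an odd, globally Lipschitz $\psi\in\mathcal S[\delta,\beta]$, a switching signal in $\mathcal F$ with positive dwell time, and a solution such that, for some $c>0$,*

$$x_i(t)\ge ce^{-\omega t}\quad(t\ge0,\ i\in\underline n),\qquad \omega=C\delta\kappa^{-p}. \tag{10}$$

*The same bound is realized without switching, by one continuous time-varying convex combination of the members of $\mathcal F$. In case (a) no delayed terms are used, and $C=\varepsilon(\theta p/q)^{-2q}$.*

The mechanism is as follows. A coordinate descends slowly through a region where its nonlinearity is large. In doing so, it lifts the other coordinates through regions where their nonlinearities are slightly smaller. These coordinates then descend one after another, and each repeats the process on a finer scale. The sector has room for about a constant times $\ln\kappa$ generations, and each generation multiplies the distance travelled.

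We carry this out first for an auxiliary system without delay. Lemmas 2–4 below hold for every $\varepsilon\in(0,1)$.

Fix $K\ge1$ with $Kn\ge2$. The elements of $\mathbb Z_K\times\mathbb Z_n$ are called *nodes*. The node $(j,i)$ *listens* to all nodes with first coordinate $j$ or $j-1$, including itself. For a vector $y$ indexed by the nodes, $m_a(y)$ is the largest entry among the nodes to which $a$ listens.

**Definition 2.** A *descent* consists of

- lengths $w_a>0$;
- Lipschitz *profiles* $f_a:[0,w_a]\to[1,\infty)$, equal to 1 at both endpoints;
- a Lipschitz path $z:[0,T]\to\prod_a[0,w_a]$ with $z(0)=w$ and $z(T)=0$.

The *outputs* $\chi_a(t)=f_a(z_a(t))$ are required to satisfy

$$0\le\dot z_a+\chi_a\le\theta m_a(\chi)\quad\text{almost everywhere.} \tag{11}$$

For $y\ge\mathbf1$, let $\mathcal K(y)$ be the set of pairs $(w,T)$, with $w\ge0$ and $T\ge0$, for which there is a sequence of descents satisfying, for every $a$,

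$$f_a^\nu\le y_a,\qquad w^\nu\to w,\qquad\liminf_\nu T^\nu\ge T,\qquad\operatorname{meas}\{f_a^\nu<y_a\}\to0 .$$

**Lemma 2.**

*(i) The set $\mathcal K(y)$ is closed. It is invariant under addition, multiplication by positive numbers, and decreasing $T$.*

*(ii) Let $(w,T)\in\mathcal K(y')$ and $y'\le y$. If $y'_a=y_a$ whenever $w_a>0$, then $(w,T)\in\mathcal K(y)$.*

*(iii) $(y,1)\in\mathcal K(y)$.*

*Proof.* Two descents can be concatenated by placing the profiles of the second below those of the first. A descent can be rescaled by replacing $z(t)$ with $sz(t/s)$ and $f_a$ with $f_a(\cdot/s)$. These operations preserve (11). Together with a diagonal argument they prove (i).

For (ii), use the same sequence of descents. If $w_a=0$, the whole domain of $f_a^\nu$ has measure tending to zero.

For (iii), choose Lipschitz functions $\chi_a:[0,1]\to[1,y_a]$ that equal 1 at the endpoints and equal $y_a$ outside two short end intervals. Put $z_a(t)=\int_t^1\chi_a$ and define $f_a$ by $f_a(z_a(t))=\chi_a(t)$. Then let the end intervals shrink. $\square$

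The next lemma shows that one node can pay for the descent of all the others.

**Lemma 3.** *Let $y\ge\mathbf1$ and let $b$ be a node. Suppose that each $a\ne b$ listens to a node $\pi(a)$ with $v_a:=\theta y_{\pi(a)}-y_a>0$. If $(w,T)\in\mathcal K(y)$ and $0<w_a\le v_a$ for all $a\ne b$, then*

$$\big((w_b+\varepsilon y_b)e_b,\ T+1\big)\in\mathcal K(y).$$

*Proof.* By scaling and closedness, we may assume that $w_a<v_a$ for $a\ne b$. Let $D^\nu$ be descents representing $(w,T)$, and extend their profiles by 1 to the real line. Below, $o(1)$ refers to $\nu\to\infty$.

We construct a motion on $[0,1]$, called a *stroke*, that lifts each $a\ne b$ from $0$ to $w_a^\nu$. Choose $\chi_b$ as in the proof of Lemma 2(iii), with end intervals of length $o(1)$. Let node $b$ move by $\dot z_b=-\varepsilon\chi_b$, which satisfies (11). Assigning the value $\chi_b(t)$ to the point $z_b(t)$ defines a new piece of profile of length $\varepsilon y_b+o(1)$. It equals $y_b$ outside a set of measure $o(1)$.

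Since $y$ strictly increases along $\pi$, iteration of $\pi$ always leads to $b$. We treat the remaining nodes in order of the number of iterations needed. Suppose that the output of $\pi(a)$ has been constructed, and that

$$E=\{t\in[0,1]:\chi_{\pi(a)}(t)<y_{\pi(a)}\}$$

has measure $o(1)$. For $s\in[0,v_a]$, solve

$$\dot z_a=\min\{s,\ \theta\chi_{\pi(a)}(t)-f_a^\nu(z_a)\},\qquad z_a(0)=0 .$$

This motion satisfies (11). Outside $E$ we have $\dot z_a=s$, and on $E$ we have $-y_a\le\dot z_a\le s$. Hence $z_a(t)=st+o(1)$, uniformly in $s$ and $t$. By continuous dependence on $s$, for large $\nu$ some $s=w_a+o(1)$ gives exactly $z_a(1)=w_a^\nu$. Fix this $s$.

Let $J$ be the part of the range of $z_a$ on which $f_a^\nu<y_a$. The range lies in $[-o(1),w_a^\nu+o(1)]$, so $\operatorname{meas}J=o(1)$. A change of variables gives

$$\int_0^1\mathbf 1_J(z_a)\dot z_a\,dt=\int_0^{w_a^\nu}\mathbf 1_J\le\operatorname{meas}J .$$

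Consequently,

$$s\operatorname{meas}\{t\notin E:z_a(t)\in J\}\le\operatorname{meas}J+y_a\operatorname{meas}E=o(1).$$

Since $s\to w_a>0$, the output of $a$ equals $y_a$ outside a set of times of measure $o(1)$. The induction over the nodes can therefore continue, and the stroke is constructed.

Now perform $D^\nu$ a total of $\nu+1$ times, with a stroke between consecutive copies. Each node $a\ne b$ reuses a single profile. Node $b$ passes through fresh copies of its profile, separated by the pieces defined by the strokes.

Put $L=\|y\|$. Each $a\ne b$ stays in $[-L,w_a^\nu+L]$. Before and after the motion, let all nodes descend at unit speed through an interval of length $L$ with profile 1. The result is a descent of duration at least $\nu(T^\nu+1)$. Its lengths are $w_a^\nu+2L$ for $a\ne b$, and

$$(\nu+1)w_b^\nu+\nu(\varepsilon y_b+o(1))+2L$$

for $b$. The profile of $b$ is below $y_b$ on a set of measure $o(\nu)$. Rescaling by $1/\nu$ proves the lemma. $\square$

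Let $0<r_0\le r<\theta$. For nodes $a,b$, write $a-b=(k,i)$ with $0\le k<K$, and set

$$Y^b_a=\begin{cases}r^k,&i=0,\\ r_0\,r^{\max\{k-1,0\}},&i\ne0,\end{cases}\qquad\qquad Y_*=\min_{a,b}Y^b_a .$$

**Lemma 4.** *Suppose that*

$$\Gamma:=(n-1)r_0^p(\theta-r_0)+\big[(n-1)r_0^p(\theta-r_0)+r^p(\theta-r)\big]\sum_{k=0}^{K-2}r^{kq}\ge\varepsilon, \tag{12}$$

*and put $A=Y_*^{2q}/\varepsilon$. Then $(e_b,A\ell^p)\in\mathcal K(\ell Y^b)$ for every node $b$ and every $\ell\ge1/Y_*$.*

*Proof.* We first check that

$$Y_a^b\,Y^a_{a'}\le Y^b_{a'}. \tag{13}$$

Write $a-b=(k_1,i_1)$, $a'-a=(k_2,i_2)$ and $a'-b=(k,i)$, so that $k\le k_1+k_2$. The $j$-th factor is at most $r^{k_j}$, which settles the case $i=0$. If $i\ne0$, then some $i_j\ne0$, and that factor equals $\min\{r_0,r_0r^{k_j-1}\}$. The product is then at most $\min\{r_0,r_0r^{k-1}\}=Y^b_{a'}$.

For $a=b+(k,i)\ne b$, put

$$\pi(a)=b+(\max\{k-1,0\},0),\qquad u_a=\theta Y^b_{\pi(a)}-Y^b_a>0,$$

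and put $u_b=0$. Direct summation gives $\sum_au_a(Y^b_a)^p=\Gamma$. Lemma 3 applies to $y=\ell Y^b$ with $v_a=\ell u_a$.

Apply it first to $(sy,s)\in\mathcal K(y)$ and let $s\downarrow0$. After scaling, we obtain $(e_b,1/(\varepsilon\ell))\in\mathcal K(\ell Y^b)$. This proves the assertion for $Y_*^{-1}\le\ell\le Y_*^{-2}$.

We now use induction on $j$, the hypothesis being that the assertion holds for all nodes and all $\ell\in[Y_*^{-1},Y_*^{-2}\theta^{-j}]$. Let $Y_*^{-2}<\ell\le Y_*^{-2}\theta^{-j-1}$. For $a\ne b$ we have $Y_*^{-1}\le\ell Y^b_a\le\theta\ell$. The hypothesis, (13) and Lemma 2(ii) give

$$\big(e_a,\ A(\ell Y_a^b)^p\big)\in\mathcal K(\ell Y^b).$$

Adding these pairs with weights $\ell u_a$ yields $(\ell u,A\ell^q\Gamma)\in\mathcal K(\ell Y^b)$. By Lemma 3 and (12), $(\varepsilon\ell e_b,A\ell^q\varepsilon)\in\mathcal K(\ell Y^b)$. Division by $\varepsilon\ell$ completes the induction. $\square$

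*Proof of Theorem 2.* The constant $C$ will not depend on $h$. After rescaling time, we may therefore assume that $\delta=1$.

**Step 1: parameters.** Put $r_0=\theta p/q$. In case (a), take $K=1$ and $r=r_0$. Then $\Gamma=G_0(p)>\varepsilon$ and $Y_*=r_0$.

In case (b), $g(p,\cdot)$ is increasing on $[0,r_0]$ and $G_-(p)>\varepsilon$. Hence some $r\in[r_0,\theta)$ satisfies $G_0+g(p,r)>\varepsilon$. Choose $K$ so large that $\Gamma>\varepsilon$.

Put $C=\varepsilon Y_*^{-2q}$. If $\kappa<1/Y_*$, then $\omega\ge\varepsilon$, and $\psi(x)=x$ with the subsystem $\dot x=-\varepsilon x$ suffices. Assume from now on that $\kappa\ge1/Y_*$.

Choose $\varepsilon'\in(\varepsilon,3\varepsilon/2)$ so close to $\varepsilon$ that $r<\theta':=1-\varepsilon'$ and (12) holds with $\varepsilon',\theta'$. Apply Lemma 4 with these parameters and $\ell=\kappa$. It supplies a descent $D$ with profiles at most $\kappa$, whose total length $w=\sum_aw_a$ and duration $T$ satisfy

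$$w\le1.1,\qquad T\ge0.9\,\frac{Y_*^{2q}\kappa^p}{\varepsilon'},\qquad\sum_a\int_0^{w_a}\frac{ds}{f_a(s)}\le\frac{3w}{2\kappa}. \tag{14}$$

The last bound can be imposed because, along the defining sequence, the total length tends to 1 and the total measure on which a profile is below $\kappa$ tends to zero.

**Step 2: a periodic motion.** Concatenate translates of $D$ as follows. For $k\in\mathbb Z$ and $0\le l<n$, during the time interval $[(kn+l)T,(kn+l+1)T]$, node $(j,i)$ plays the part of node $(j+k,i+l)$ of $D$. Translations preserve the listening relation, so (11) holds with $\theta'$.

In time $\Pi=KnT$, each node plays every part once and descends by $w$. By (14) and $Kn\ge2$, its mean speed $w/\Pi$ is at most $\omega$. Moreover, the output of $(-1,i)$ at time $t$ equals the output of $(0,i)$ at time $t-\Pi/K$.

Keep only the nodes $(0,i)$ and index them by $\underline n$. We obtain Lipschitz $w$-periodic profiles $f_i:\mathbb R\to[1,\kappa]$, and paths with $z_i(0)=0$ and $z_i(t+\Pi)=z_i(t)-w$. They satisfy $0\le\dot z_i+f_i(z_i)\le\theta'm(t)$, where

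$$m(t)=\max_j\max\{f_j(z_j(t)),\ f_j(z_j(t-\Pi/K))\}.$$

Replace $z(t)$ by $z(st)$, with $\varepsilon/\varepsilon'<s<1$, and $\Pi$ by $\Pi/s$. Then $\dot z_i+f_i(z_i)$ lies between $1-s$ and $(1-s\varepsilon')m$. Thus, for some $\eta>0$,

$$\eta\le\dot z_i+f_i(z_i)\le\theta m(t)-\eta. \tag{15}$$

Denote the new mean speed by $\omega'\le\omega$.

A simultaneous rescaling of space and time preserves (15) and $\omega'$. Use it to make $\Pi$ so small that

$$w\le1/3,\qquad \kappa(1-e^{-4\kappa\Pi})\le\eta/2 .$$

In case (b), choose $\Pi=h/(l+1/K)$ with $l$ a large integer. By periodicity of the outputs, $t-\Pi/K$ may then be replaced by $t-h$ in $m(t)$. In case (a), it may be replaced by $t$. Since $|\dot z_i|\le\kappa$, we also have

$$|z_i(t)+\omega't|\le2\kappa\Pi. \tag{16}$$

For later use, note that (14) and $w\le1/3$ imply

$$\int_I\frac{ds}{f_i(s)}\le\frac2\kappa\quad\text{for every interval $I$ of length 1.} \tag{17}$$

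**Step 3: the nonlinearity.** Define $\psi_i(s)=sf_i(\ln|s|)$ and $\psi_i(0)=0$. This map is odd and globally Lipschitz, and belongs to $\mathcal S[1,\kappa]$. In the variables $\zeta_i=\ln x_i$, the equations (9) become

$$\dot\zeta_i=-f_i(\zeta_i)\qquad\text{or}\qquad\dot\zeta_i=-f_i(\zeta_i)+\theta e^{\zeta_j(t')-\zeta_i(t)}f_j(\zeta_j(t')), \tag{18}$$

where $t'\in\{t,t-h\}$. In case (a) we use only $t'=t$.

Evaluate these right sides along $z$. By (15), the first is at most $\dot z_i-\eta$. By (16), each exponential factor is at least $e^{-4\kappa\Pi}$. Hence the largest right side is at least $\dot z_i+\eta/2$.

**Step 4: the switching signal.** Take $\zeta=z$ on $[-h,0]$ and put $d=\zeta-z$. Along $z$, the right sides in (18) are periodic Lipschitz functions of time. As long as $\|d\|\le1$, their values along $\zeta$ differ from those along $z$ by at most a constant times $\sup_{[t-h,t]}\|d\|$. In particular, $|\dot d_i|\le L$ for a constant $L$.

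At each time $t_k=k\tau$, select the first equation in (18) for coordinate $i$ if $d_i(t_k)\ge0$. Otherwise select the equation whose right side along $z$ is largest at $t_k$. Holding this selection on $[t_k,t_{k+1})$ defines a switching signal in $\mathcal F$. Alternatively, interpolate linearly on this interval from the previous selection to the present one, holding the first selection on $[0,\tau]$. This defines one continuous time-varying subsystem. The following argument covers both choices.

Suppose that $\|d\|\le3L\tau\le1$ up to a time $t\in[t_k,t_{k+1})$, and that $|d_i(t)|>2L\tau$. Then $k\ge2$, and $d_i$ has the same sign at $t_{k-1}$, $t_k$ and $t$. If this sign is positive, both selected right sides are at most $\dot z_i-\eta+O(\tau)$. If it is negative, both are at least $\dot z_i+\eta/2-O(\tau)$. The error terms are uniform in $t$.

For small $\tau$, therefore, $|d_i|$ has negative derivative at almost every such time. It follows that $\|d(t)\|\le2L\tau$ for all $t\ge0$. Together with (16), this proves (10). $\square$

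**Remark 1.** Representing time shifts of a periodic motion by additional coordinates is an idea of Kaplan and Yorke [11]. Step 4 is an elementary form of the relaxation argument for differential inclusions [12]. The nonlinearities constructed here oscillate rapidly, and we claim no uniform bound on their Lipschitz constants or on the switching frequency.

## 3. Application to systems without delay

Without delay, the rate can be determined up to factors independent of the sector.

**Theorem 3.** *For $n\ge2$ and all $0<\delta\le\beta$,*

$$\frac{1-\theta^{p_0}}{en}\ \le\ \frac{\lambda_0}{\delta\varepsilon\kappa^{-p_0}}\ \le\ \Big(\frac{p_0+1}{\theta p_0}\Big)^{2(p_0+1)}. \tag{19}$$

*Proof.* The upper bound follows from Theorem 2(a) as $p\uparrow p_0$.

For the lower bound, rescale the coordinates and time so that $\xi=\mathbf1$ and $\delta=1$. Use the notation of the proof of Theorem 1, with $p=p_0$, $m=M$ and $W=W_k$. By (7), $W$ is nonincreasing.

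Start at a time when $W=W_0>0$, and define $\rho$ by $\rho^q=qW_0/(en\kappa^p)$. By (6), $M\ge\rho$ as long as $W\ge W_0/e$. Consider the truncated function

$$U(x)=\sum_i\int_0^{x_i}\big(|\psi_i(s)|^p-\theta^p\rho^p\big)_+\operatorname{sign}s\,ds,\qquad 0\le U\le W .$$

By (5),

$$\dot U\le\sum_i(y_i^p-\theta^p\rho^p)_+(\theta M-y_i).$$

One index with $y_i=M$ contributes $-\varepsilon M(M^p-\theta^p\rho^p)$. Any other index can contribute a positive amount only if $y_i<\theta M$. In that case

$$(y_i^p-\theta^p\rho^p)_+\le y_i^p(1-\rho^p/M^p),$$

so its contribution is at most $\mu M(M^p-\rho^p)$. Since $(n-1)\mu=\varepsilon$, we obtain

$$\dot U\le-\varepsilon(1-\theta^p)M\rho^p\le-\varepsilon(1-\theta^p)\rho^q .$$

Hence $W$ reaches $W_0/e$ within time $en\kappa^p/(q\varepsilon(1-\theta^p))$. Iterating this estimate and using $\|x\|^q\le qW$ gives the lower bound. $\square$

**Corollary 1.** *Let $n\ge2$, and let $\Omega_n>0$ solve $\Omega_ne^{\Omega_n}=(n-1)/e$. As $\varepsilon\to0$, we have $\varepsilon p_0\to\Omega_n$, and both bounds in (19) have finite positive limits. In particular, for every fixed sector,*

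$$\lim_{\varepsilon\to0}\varepsilon\ln\frac1{\lambda_0}=\Omega_n\ln\frac\beta\delta .$$

*Proof.* For fixed $s>0$, we have $G_0(s/\varepsilon)/\varepsilon\to(n-1)e^{-s-1}/s$. The limit is strictly decreasing in $s$ and equals 1 at $s=\Omega_n$. Since $G_0$ is decreasing, $\varepsilon p_0\to\Omega_n$. The bounds in (19) therefore tend to $(1-e^{-\Omega_n})/(en)$ and $e^{2\Omega_n+2}$. $\square$

**Remark 2.** In the plane, $\Omega_2=0.278\ldots$ Under the transposed condition $\mathcal M(P(t))^\top\xi\le-\varepsilon\xi$, the rate is at least $\delta\varepsilon$ by [9, Theorem 1]. For linear $\psi(x)=Dx$, the row condition also gives $\delta\varepsilon$, by comparison with the vector $D^{-1}\xi$. The exponential loss thus arises from the combination of row dominance and nonlinearity.

## 4. Application to time-delay systems and average dwell time

**Theorem 4.** *Fix $n\ge1$, $\varepsilon$, $\delta$ and $h>0$. As $\kappa\to\infty$,*

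$$\kappa^{-p_+-o(1)}\le\lambda_h\le\kappa^{-p_-+o(1)}.$$

*If $n\le15$, then $\lambda_h=\kappa^{-p_-+o(1)}$. For $n=1$, the exponent is the solution of*

$$\frac{p^p}{(p+1)^{p+1}}=\frac{\varepsilon}{1-\varepsilon}. \tag{20}$$

*Proof.* If $G_+(p)<\varepsilon$, then (4) holds with $\alpha=c\kappa^{-p}$, for some $c>0$ independent of $\kappa\ge1$. This gives the lower bound. The upper bound is Theorem 2(b), and Lemma 1 gives equality of the exponents for $n\le15$.

For $n=1$ and $p=p_-$, we have $G_0=0$ and, by the proof of Lemma 1, $\varepsilon<1/q$. Hence the maximum over $r\ge0$ of the left side of (3), with $c=\varepsilon$, equals $\varepsilon$. This maximum is $\theta p^p/q^q$, which gives (20). $\square$

The exponents $p_\pm$ do not depend on the size of the positive delay. We next show that they also control the dwell time.

**Theorem 5.** *In either case of Theorem 2, let $n\ge2$, $\gamma>24$ and $\kappa\ge1/Y_*$, with $Y_*=Y_*(n,\varepsilon,p)$ as in its proof. There are three subsystems, one of them time-varying, that satisfy (A) with this value of $\gamma$, and a nonlinearity $\psi\in\mathcal S[\delta,\beta]$, such that (1) is not GES over $\Sigma_{\tau_a,0}$ whenever*

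$$0<\tau_a<\frac{\kappa^p}{C\delta}\ln\frac{\gamma}{24}. \tag{21}$$

*In case (a), the subsystems have no delay.*

*Proof.* Take $\delta=1$. Let $\psi$ and subsystem 1 be the nonlinearity and the continuous time-varying subsystem of Theorem 2, with $\xi_1=\mathbf1$. Put $B_2=B_3=0$ and

$$P_2=-I+\theta\gamma e_2e_1^\top,\qquad\xi_2=\mathbf1+(\gamma-1)e_2,$$

$$P_3=-I+\theta\gamma e_1e_2^\top,\qquad\xi_3=\mathbf1+(\gamma-1)e_1 .$$

Then (A) holds with the given $\gamma$.

From a positive state with $x_1=a$, run subsystem 2 until $x_1=a/e$. By (17), this takes time at most $2/\kappa$. During this phase,

$$\int\psi_1(x_1)\,dt=(1-e^{-1})a,\qquad\dot x_2\ge-\kappa x_2+\theta\gamma\psi_1(x_1).$$

At its end, therefore, $x_2\ge e^{-2}(1-e^{-1})\theta\gamma a\ge\gamma a/24$. Subsystem 3 has the same effect with the two coordinates interchanged.

Given $k\ge1$, follow the solution (10) in subsystem 1 until time $k\tau_a$. Then perform $k$ alternating phases as above, and make no further switch. This signal belongs to $\Sigma_{\tau_a,0}$, and the solution reaches norm at least $c\,(e^{-\omega\tau_a}\gamma/24)^k$. Under (21) these numbers tend to infinity, while the initial function does not depend on $k$. This excludes GES. $\square$

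**Corollary 2.** *Fix $n\ge2$, $\gamma>24$, $\varepsilon$, $\delta$ and $h$. Let $\tau_*$ be the infimum of the $\tau_a$ that guarantee GES over $\Sigma_{\tau_a,0}$ for all systems satisfying (A) with this $\gamma$ and all $\psi\in\mathcal S[\delta,\beta]$. As $\kappa\to\infty$, we have $\tau_*=\kappa^{p_0+o(1)}$ for systems without delay. For $h>0$,*

$$\kappa^{p_--o(1)}\le\tau_*\le\kappa^{p_++o(1)},$$

*and the two exponents agree if $n\le15$.*

*Proof.* Combine Theorems 1 and 5 with Lemma 1. $\square$

**Remark 3.** Without delay, (A) implies (2) for every $\alpha<\varepsilon\beta$. Theorem 5 therefore shows that the dwell time in [1, Theorem 4] is insufficient even on a two-sided sector. Replacing $\beta$ by $\delta$ in (2) does not repair it. The step that fails in that proof is the bound $(P_k)_{ii}|\psi_i(x_i)|\le(P_k)_{ii}\beta|x_i|$, which has the wrong direction for a negative diagonal entry. Our examples do not contradict the general comparison theorems in [1, Section 2].

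**Remark 4.** The proof of Theorem 5 uses the ADT convention of [1], in which switches are counted from time zero. We make no corresponding claim for the smaller class of [10], where the count is restricted on every time interval.

## 5. Illustrative examples

**Example 1.** Let $n=2$, $\varepsilon=0.01$, $B_k\equiv0$ and $[\delta,\beta]=[1,2]$. Since $G_0(27)\approx0.01010$ and $G_0(28)\approx0.00965$, we have $27<p_0<28$. For $p=27$, the constant in Theorem 2(a) is $C<0.135$. Theorems 2 and 3 give

$$10^{-12}<\lambda_0<1.1\cdot10^{-9}.$$

Every linear $\psi$ in the same sector gives a rate of at least $10^{-2}$. For $\gamma=100$, [1, Theorem 4] would certify the ADT $\tau_a=231$. Theorem 5 provides a system satisfying its hypotheses that is not GES even for $\tau_a=10^9$.

**Example 2.** Let $n=1$, $\varepsilon=1/5$ and $h>0$. The family $\mathcal F$ consists of the three equations

$$\dot x=-\psi(x),\qquad\dot x=-\tfrac15\psi(x),\qquad\dot x=-\psi(x)+\tfrac45\psi(x(t-h)).$$

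Equation (20) has the solution $p=1$. By Theorems 1 and 2, the worst decay rate of this switched equation over $\mathcal S[1,\beta]$ is $\beta^{-1+o(1)}$ as $\beta\to\infty$. For linear $\psi$ in the same sector, [1, Theorem 2] gives every rate $\alpha$ with $\frac45e^{\alpha h}+\alpha<1$, independently of $\beta$.

## 6. Conclusion

Under the normalization (A), row dominance with a common vector guarantees exponential stability on every two-sided sector, but the guaranteed rate falls as a power of the sector ratio. We found its exact order without delay for $n\ge2$, and its exact exponent with a constant delay for $n\le15$. For $n\ge2$ and $\gamma>24$, the same exponents determine the growth of the required average dwell time. In these cases no other method can improve the exponent under (A).

For delay systems with $n\ge16$, we have proved only that the exponent lies between $p_-$ and $p_+$. Closing this gap, and finding the exponent for an arbitrary prescribed family of matrices, remain open.
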